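# Training Gaussian and Polynomial Kernel SVMs on Large Samples at a Cost per Point Sublinear in the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-rank methods for kernel machines build an $n\times r$ factor of the kernel matrix, where $n$ is the number of points and $r$ is the effective dimension. They therefore spend at least $r$ operations per point. We show that this cost can be avoided for Gaussian and polynomial kernels by treating the points together. Let $\beta$ be the penalty, $\varepsilon$ the relative accuracy, and $r$ a given bound on the effective dimension at level $\varepsilon^2/\beta$. For arbitrary data and any fixed $\eta>0$, a randomized algorithm trains the hinge or squared-hinge support vector machine (SVM) in $nr^{3/4+\eta}+r^{O_\eta(1)}$ operations. Kernel ridge regression takes $nr^{0.626}+r^{2.373}$ operations. These bounds count exact real operations and use fast matrix multiplication. They omit factors polynomial in the input dimension, the degree, and the logarithms of the parameters. They improve on $nr$ when $n$ is a sufficiently large power of $r$ and $r$ is large compared with the omitted factors.

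**Keywords**—surrogate; effective dimension; random features; fast matrix multiplication; interior point method

## I. INTRODUCTION

Training an SVM means solving a quadratic program with one dual variable per point. Decomposition methods change a few variables at a time. Teng et al. [1] instead update all points together through a surrogate function, and they apply the Hessian through its factors without forming it. Their experiments suggest an advantage on large data sets. With an $n\times r$ factor, one such update costs $nr$ operations. We ask whether treating the points together can make the entire training cheaper than writing that factor down.

We first fix notation. A prime denotes transposition, $e$ is a vector of ones, and $\|z\|_H^2=z'Hz$. Quotients and scalar functions of vectors act entrywise. We write $\circ$ for the entrywise product and $\odot$ for the row-wise Kronecker product, so that $(U\odot V)(U\odot V)'=UU'\circ VV'$.

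There are $n\ge2$ points $x_i\in\mathbb R^d$ with kernel matrix $K$. For $f$ in the reproducing kernel Hilbert space, $f(X)$ is the vector of its values at the points. Given labels $y_i=\pm1$, with both classes present, the SVM is

$$\min_{f,\gamma}\ F(f,\gamma)=\tfrac12(\|f\|^2+\kappa\gamma^2)+\beta\sum_i\ell\big(1-y_i(f(x_i)+\gamma)\big).\tag{1}$$

Here $\kappa\in\{0,1\}$, and $\ell(t)$ is $t_+$ or $t_+^2/2$. The hinge loss with $\kappa=0$ is the standard SVM. The squared loss with $\kappa=1$ is the model of Mangasarian and Musicant [2] adopted in [1]. We use the usual kernel form, rather than the variant with $KK'$ in [1]. We also treat ridge regression with $y\in\mathbb R^n$:

$$\min_f\ F(f)=\tfrac12\|f\|^2+\tfrac\beta2\|y-f(X)\|^2.\tag{2}$$

The effective dimension is $r(\lambda)=\operatorname{tr}K(K+\lambda I)^{-1}$. It satisfies $r(\lambda)\le\operatorname{rank}K$, and $r(\lambda/c)\le c\,r(\lambda)$ for $c\ge1$.

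**Assumption 1:** One of the following holds.

- The kernel is Gaussian, $\exp(-\|x-\bar x\|^2/2\sigma^2)$, with arbitrary bandwidth and points.
- $K=K_1\circ\dots\circ K_p$, where $K_l=\Psi_l\Psi_l'$ for given $\Psi_l\in\mathbb R^{n\times h}$, and $K_{ii}\le1$. After scaling by a constant, this includes the polynomial kernel of degree $p$, with $h=d+1$.

Real arithmetic, elementary functions and random draws have unit cost. The symbol $O^*$ hides a polynomial in $d$ (or in $p$ and $h$) and in the logarithms of $n$, of the scalar parameters, and of their inverses. Its degree may depend on $\eta$.

Earlier methods that adapt to $r(\lambda)$ use explicit features. This is true of Nyström methods [3, 4] and tensor sketches [5, 6]. Fast random Fourier features also take time at least linear in their number [7]. Given a factor of rank $r$, Fine and Scheinberg [8] spend $O(nr^2)$ per interior point iteration, and Gu, Song and Zhang [9] spend about $nr^{1.69}$ in total. For tall linear programs and related risk minimization problems, the leading cost has been brought down to the size $nr$ of the factor [10, 11].

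Fernández, Woodruff and Yasuda [12] prove that approximating the ridge coefficients requires $\Omega(n\,r(\lambda))$ queries when the kernel is a black box. The subquadratic Gaussian kernel products of [13, 14] require a sparsity assumption or a nonnegative vector. Without a restriction such as small $r$, high-accuracy Gaussian SVM training needs almost quadratic time under the strong exponential time hypothesis [15].

Under Assumption 1, and given $r\ge r(\varepsilon^2/\beta)$, we solve (1) to relative accuracy $\varepsilon$ in $O^*(nr^{3/4+\eta}+r^{O_\eta(1)})$ operations. We solve (2) in $O^*(nr^{0.626}+r^{2.373})$ operations. The algorithms are randomized, and the guarantees concern the true kernel objective. As far as we know, these are the first worst-case bounds for these problems whose leading term is $nr^{1-c}$ for a constant $c>0$. The additive polynomial in the SVM bound has high degree, and we make no claim about practical speed.

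## II. METHODOLOGY

We replace the evaluation of a function at all points by an interpolation from a few of them.

**Definition 1:** (Surrogate evaluation) An $n\times n$ matrix $J$ is a $\lambda$-surrogate if

$$(I-J)K(I-J)'\preceq9\lambda I.\tag{3}$$

The points that index its nonzero columns are called landmarks.

Condition (3) says that $\|f(X)-Jf(X)\|^2\le9\lambda\|f\|^2$ for every $f$. Let $\tilde F$ be $F$ with $f(X)$ replaced by $Jf(X)$. Two properties will be used.

First, $\tilde F$ can be minimized over kernel expansions on the landmarks. Projecting $f$ onto their span preserves $Jf(X)$ and does not increase $\|f\|$.

Second, for $0<\varepsilon\le1$ and $\lambda=\varepsilon^2/(18\beta)$, problem (1) satisfies

$$F\big((1+\varepsilon)f,(1+\varepsilon)\gamma\big)\le(1+\varepsilon)^4\tilde F(f,\gamma),\tag{4}$$

and the same holds with $F$ and $\tilde F$ exchanged. To see this, note that for real $z$ and $\delta$,

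$$\big(1-(1+\varepsilon)(z+\delta)\big)_+\le(1+\varepsilon)\big[(1-z)_++(|\delta|-\varepsilon/2)_+\big].$$

For both losses, Young's inequality then gives $\ell(1-(1+\varepsilon)(z+\delta))\le(1+\varepsilon)^3[\ell(1-z)+\delta^2/\varepsilon]$. Summing over the points and using (3) proves (4).

### A. Structured Features

Lemma 1 will reduce the Gaussian kernel to a product, so let $K=K_1\circ\dots\circ K_p$. Put $m=\lceil8p\sqrt{r+1}\rceil$. Start from $U_0=V_{p+1}=e$ and compress the product from both ends:

$$U_l=(U_{l-1}\odot\Psi_l)\Omega_l/\sqrt m,\qquad V_l=(\Psi_l\odot V_{l+1})\bar\Omega_l/\sqrt m.\tag{5}$$

The matrices $\Omega_l,\bar\Omega_l$ are independent standard Gaussian matrices with $m$ columns. Define the blocks

$$Z_l=U_{l-1}\odot\Psi_l\odot V_{l+1},\qquad l=1,\dots,p.\tag{6}$$

Let $Z$ consist of these blocks from $O(\log n)$ independent repetitions, placed side by side. It has $O^*(r)$ columns. We store only its factors, which have $O^*(\sqrt r)$ columns.

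The vector $Z_l'v$ lists the entries of $(U_{l-1}\odot\Psi_l)'\operatorname{diag}(v)V_{l+1}$. To multiply by $Z_l$, reshape the vector into a matrix $\Theta$ and take the row-wise inner products of $(U_{l-1}\odot\Psi_l)\Theta$ with $V_{l+1}$. Thus a matrix-vector product over all points becomes a product of thin matrices.

### B. Surrogate for the Evaluation

Let $\Pi$ be the orthogonal projector onto the range of $Z$. Let $R_i$ be the rows of $R=(I-\Pi)K^{1/2}$. Compute numbers $\hat q_i$ between $q_i$ and a constant multiple of $q_i$, where

$$q_i=\Pi_{ii}+\|R_i\|^2/\lambda+1/n.$$

Select point $i$ independently with probability $\pi_i=\min(1,C\hat q_i\log n)$, for a large constant $C$. Let $S$ have the row $e_i'/\sqrt{\pi_i}$ for each selected point, where $e_i$ is the $i$th unit vector. Set

$$J=Z(SZ)^+S.\tag{7}$$

Factoring the true kernel matrix of the selected points gives orthonormal coordinates $w$ for kernel expansions $f_w$ on them. Then $\|f_w\|=\|w\|$ and $Jf_w(X)=ZTw$ for an explicit small matrix $T$.

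### C. Derivation of the Update Rule

Append $e$ to $Z$ to carry the offset. Both losses will reduce to

$$\min_w\ \tfrac12\|w\|^2+\sum_i\max_{0\le u_i\le B}\big[u_i(1-a_i'w)-\tfrac\nu2u_i^2\big],\tag{8}$$

where $B,\nu>0$ and $A=\operatorname{diag}(y)ZT$ has rows $a_i'$.

We follow a central path. Each point has four positive variables, $v_{i1}=u_i$, $v_{i2}=B-u_i$, $s_{i1}$ and $s_{i2}$, with

$$s_{i1}-s_{i2}=a_i'w-1+\nu u_i.\tag{9}$$

Let $j$ range over the $2n$ pairs, and put $\rho_j=\ln(v_js_j/\mu)$. The *defect* is $c=A'u-w$. Set $\Lambda=10\ln(16n)$ and $\theta=10^{-3}/\Lambda$.

Initially $u=Be/2$, $w=A'u$ and $s_{i1}+s_{i2}=4\mu/B$, with $\mu$ large enough that $|\rho_j|\le1/\Lambda$. Each step multiplies $\mu$ by $\exp(-\theta/(100\sqrt n))$.

**Anchors.** Each point has stored values $\bar v,\bar s$, called anchors, which start at its initial values. A *reset* copies its current values into them. A dyadic interval is a time interval $[a2^k,(a+1)2^k]$ with integers $a,k\ge0$. Let $G$ be the number of dyadic lengths in the run. At the end of each dyadic interval, we reset a point if both of the following hold:

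- It was not reset strictly inside the interval.
- The logarithm of one of its variables changed by more than $\theta/(2G)$ over the interval.

Every time interval splits into at most $2G$ dyadic ones. Hence, before each step, all variables are within a factor $e^{\pm\theta}$ of their anchors. Define

$$W_i=(\bar s_{i1}/\bar v_{i1}+\bar s_{i2}/\bar v_{i2}+\nu)^{-1},\qquad W=\operatorname{diag}(W_i),\qquad H=I+A'WA.$$

**Phases.** Steps are grouped into phases of length $L$, the largest power of two not exceeding $\sqrt n\,r^{-1/4}$. A superscript $0$ marks a value at the start of the phase.

Forming $A'W^0A$ is too expensive. We compute instead a majorant $A'W^0A+E$ with $E\succeq0$, by Lemma 5. This amounts to adding $\frac12\|w-w^0\|_E^2$ to the objective, which gives a surrogate function in the sense of [1]. The matrix $E$ is fixed during the phase and is never needed separately.

**Step.** Put $\bar\rho_j=\ln(\bar v_j\bar s_j/\mu^0)$ and $g=-\theta\sinh(\Lambda\bar\rho)/\|\sinh(\Lambda\bar\rho)\|$, with $g=0$ if $\bar\rho=0$. The step preserves (9) and solves

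$$\Delta v/\bar v+\Delta s/\bar s=g,\qquad (I+E)\Delta w-A'\Delta u=c^0/L.\tag{10}$$

With $b_i=\bar s_{i1}g_{i1}-\bar s_{i2}g_{i2}$, elimination gives

$$(H+E)\Delta w=A'Wb+c^0/L,\qquad\Delta u=W(b-A\Delta w).\tag{11}$$

All points move in every step, but their values are kept implicitly. By (10), a phase removes the old defect and leaves the new defect $E(w-w^0)$.

## III. CONVERGENCE

We use four known results.

**(F1)** Products, pseudoinverses and rank-revealing Cholesky factorizations of order $m$ cost $O(m^{2.373})$. A matrix product with dimensions $m,m,m^2$, in any order, costs $O(m^{3.252})$ [16, 17]. For fixed $\eta>0$, one with dimensions $m,m,n$ costs $O(nm^{1+\eta})+m^{O_\eta(1)}$ [18].

**(F2)** Let $X_i$ be independent, centered, symmetric matrices of order $N$, with $\|X_i\|\le a$ and $\|\sum\mathbb EX_i^2\|\le b$. Then $\Pr(\|\sum X_i\|\ge t)\le2N\exp(-t^2/(2b+2at/3))$ [19].

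**(F3)** For $Z\in\mathbb R^{n\times N}$, repeated halving [20] finds a factor-two spectral approximation of $Z'Z$ and constant-factor estimates of the leverage scores $\Pi_{ii}$, with probability $0.999$. Up to logarithmic factors, it uses $O(1)$ products with $Z$, $O(N)$ explicit rows, and $O(n+N^{2.373})$ other operations. Preconditioned iteration then computes $\Pi z$ within $\xi\|z\|$ using $O(\log(2/\xi))$ products with $Z$, $Z'$ and the preconditioner.

**(F4)** There is a random matrix $\Xi$ with $O^*(k)$ rows and $O^*(1)$ nonzeros per column that has the following property [21]. For a fixed $z\ne0$, with probability $1-\delta$, one can compute from $\Xi z$, in $O^*(k)$ operations, a list containing all $i$ with $z_i^2\ge\|z\|^2/k$.

Throughout, $1\le r\le n$. By (F1), constructing the factors of $Z$, or multiplying a vector by $Z$ or $Z'$, costs

$$O^*(nr^{0.626}),\quad\text{and also}\quad O^*(nr^{1/2+\eta}+r^{O_\eta(1)}).\tag{12}$$

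One explicit row of $Z$ costs $O^*(r)$. We give seven lemmas and then three theorems.

**Lemma 1:** For a Gaussian kernel and $0<\xi\le1$, one can construct in $O^*(n)$ operations a product matrix $\hat K$ as in Assumption 1, with $p,h=O^*(1)$, such that $\|K-\hat K\|\le\xi$ with probability $0.999$.

*Proof:* Put
$$\varphi(t)=e^{-t^2/2},\quad b=\lceil\log_2(1000n^2)\rceil,\quad p=bd,\quad\tau=\ln(4pn/\xi),\quad\omega_0=1/(32\sqrt{2\tau}).$$
For a pair of points, let $t_a$ be the difference of their $a$th coordinates divided by $\sigma\sqrt b$. Their kernel value $\prod_a\varphi(t_a)^b$ has $p$ factors.

For each factor draw $\omega$ uniformly from $[\omega_0,2\omega_0]$, using the same draw for all pairs. By Poisson summation,
$$\sum_{j\in\mathbb Z}\varphi(t+j/\omega)\Big/\sum_{j\in\mathbb Z}\varphi(j/\omega)$$
is a convex combination of the functions $\cos(2\pi\omega jt)$, with weights proportional to $\varphi(2\pi\omega j)$. Keep the terms with $|j|\le\lceil\sqrt{2\tau}/(2\pi\omega)\rceil$ and renormalize. The discarded weight is at most $e^{-\tau}$.

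The resulting factor is an inner product of unit vectors made of $O(\tau)$ weighted sines and cosines. Its period is at least $16\sqrt{2\tau}$, so it differs from $\varphi(\operatorname{dist}(t,\mathbb Z/\omega))$ by at most $3e^{-\tau}$.

If all $|t_a|\le1/(4\omega_0)$, these distances equal $|t_a|$. If some $|t_a|$ is larger, the kernel value is at most $e^{-\tau}$. In that case $\omega|t_a|$ is uniform on an interval of length at least $1/4$. With probability at least $1/2$ its distance to $\mathbb Z$ is at least $1/16$, and then $\varphi(\operatorname{dist}(t_a,\mathbb Z/\omega))\le e^{-\tau}$. This occurs for one of the $b$ copies except with probability $2^{-b}$.

A union bound over pairs shows that every entry has error at most $(3p+1)e^{-\tau}\le\xi/n$. ∎

In Lemmas 2–4, $K$ is a product matrix with $r(\lambda)\le r+1$. For $0\le l<j\le p+1$, put
$$M_{l,j}=U_lU_l'\circ K_{l+1}\circ\dots\circ K_{j-1}\circ V_jV_j',$$
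and define

$$\tilde K=\sum_{l=1}^pM_{l-1,l+1}-\sum_{l=1}^{p-1}M_{l,l+1}.\tag{13}$$

The range of $\tilde K$ lies in the span of the blocks (6). The next lemma shows that width $m$ gives the variance of about $m^2$ independent features.

**Lemma 2:** For fixed $z,\bar z\in\mathbb R^n$,
$$\mathbb E\big(z'(K-\tilde K)\bar z\big)^2\le\frac{4p^2}{m^2}(z'Kz)(\bar z'K\bar z).$$

*Proof:* Since $M_{0,p+1}=K$, telescoping first in $j$ and then in $l$ gives
$$K-\tilde K=\sum_{1\le l<j\le p}D_{lj},\qquad D_{lj}=M_{l,j}-M_{l-1,j}-M_{l,j+1}+M_{l-1,j+1}.$$

For $X=\Omega\Omega'/m-I$ and a fixed matrix $C$,

$$\mathbb E\langle X,C\rangle=0,\qquad\mathbb E\langle X,C\rangle^2\le2\|C\|_F^2/m.\tag{14}$$

One compression in (5) changes $z'Mz$ by $\langle X,C\rangle$, where $C\succeq0$ has trace $z'Mz$. Hence

$$\mathbb E\,z'M_{l,j}z=z'Kz,\qquad\mathbb E(z'M_{l,j}z)^2\le(1+2/m)^p(z'Kz)^2.\tag{15}$$

Condition on $U_{l-1}$ and $V_{j+1}$, and put
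$$Q=(U_{l-1}\odot\Psi_l)\odot(\Psi_{l+1}\odot\dots\odot\Psi_{j-1})\odot(\Psi_j\odot V_{j+1}).$$
Then $QQ'=M_{l-1,j+1}$ and $D_{lj}=Q(X\otimes I\otimes Y)Q'$. Here $X$ and $Y$ are independent and are formed from $\Omega_l$ and $\bar\Omega_j$ as in (14).

View $Q'z$ and $Q'\bar z$ as arrays with three indices. The coefficient array of the bilinear form $(X,Y)\mapsto z'D_{lj}\bar z$ is their contraction over the middle index. Its Frobenius norm is at most $\|Q'z\|\|Q'\bar z\|$. Apply (14) twice, then Cauchy–Schwarz and (15). Since $(1+2/m)^p\le2$,
$$\mathbb E(z'D_{lj}\bar z)^2\le8m^{-2}(z'Kz)(\bar z'K\bar z).$$

Finally, $D_{lj}$ depends only on $\Omega_1,\dots,\Omega_l$ and $\bar\Omega_j,\dots,\bar\Omega_p$. Its mean over either $\Omega_l$ or $\bar\Omega_j$ is zero. Distinct terms are therefore uncorrelated, and there are fewer than $p^2/2$ of them. ∎

One matrix $\tilde K$ need not approximate $K$ spectrally. However, a few independent copies cannot all fail in the same direction.

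**Lemma 3:** With probability $0.999$, $\|R\|^2\le7\lambda$ and $\|R\|_F^2\le8\lambda(r+1)$.

*Proof:* Put $K_\lambda=K+\lambda I$. For repetition $t$, let
$$Y_t=K_\lambda^{-1/2}(K-\tilde K_t)K_\lambda^{-1/2}.$$
Apply Lemma 2 with $z$ running through the columns of $K_\lambda^{-1/2}$, and sum. This gives
$$\mathbb EY_t^2\preceq4p^2m^{-2}r(\lambda)I\preceq I/16.$$

Let $B_t$ project onto the eigenvectors of $Y_t$ whose eigenvalues exceed $1/2$ in absolute value. Since $B_t\preceq4Y_t^2$, we have $\mathbb EB_t\preceq I/4$. By (F2), the average of $O(\log n)$ such projectors is at most $I/2$, with the stated probability.

Let $Z'z=0$ and put $a=K_\lambda^{1/2}z$. Since $\tilde K_tz=0$, we have $(I-Y_t)a=\lambda K_\lambda^{-1/2}z$. Thus
$$a'(I-B_t)a\le4\|(I-Y_t)a\|^2\le4\lambda\|z\|^2.$$
Averaging over $t$ gives $z'K_\lambda z\le8\lambda\|z\|^2$ for all such $z$. This is the first claim.

By interlacing, $\|R\|_F^2\le\sum_i\min(\lambda_i(K),7\lambda)\le8\lambda r(\lambda)$. ∎

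**Lemma 4:** Suppose the conclusion of Lemma 3 holds. With probability $0.993$, construction (7) takes $O^*(nr^{0.626}+r^{2.373})$ operations, selects $O^*(r)$ points, and satisfies
$$\|(I-J)K^{1/2}\|^2\le8\lambda,\qquad\|(I-J)K^{1/2}\|_F^2=O(\lambda r),\qquad\|J\|^2\le2n.$$

*Proof:* Estimate $\Pi_{ii}$ by (F3). To estimate $\|R_i\|^2$, generate a fresh $U_p$ of width $100p$. By (15) and Chebyshev's inequality, the squared norm of row $i$ of $(I-\Pi)U_p$ is within a factor two of $\|R_i\|^2$ with probability $0.9$. Take medians over $O(\log n)$ trials.

Because $q_i\ge1/n$, it suffices to compute these rows within a small multiple of $\sqrt{\lambda/n}$, which (F3) does. Also $\sum_iq_i=O^*(r)$, so Markov's inequality bounds the number of selected points. The cost follows from (12) and (F1).

Let $Q$ be an orthonormal basis of the range of $Z$, and put $Y=[Q,\ R/\sqrt\lambda]$. Since $Q'R=0$, we have $\|Y\|^2\le7$. Row $i$ of $Y$ has squared norm at most $q_i$. Thus (F2) gives $\|Y'S'SY-Y'Y\|\le1/2$. In particular,
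$$Q'S'SQ\succeq I/2,\qquad\|Q'S'SR\|\le\sqrt\lambda/2.$$

It follows that $J=Q(Q'S'SQ)^{-1}Q'S'S$, that $\|JR\|\le\sqrt\lambda$, and that $\|J\|^2\le2\|S\|^2\le2n$. The two terms of $(I-J)K^{1/2}=R-JR$ have orthogonal ranges, which gives the bound $8\lambda$.

Finally, $\mathbb E\|Q'S'SR\|_F^2\le\sum_i\Pi_{ii}\|R_i\|^2/\pi_i\le\|R\|_F^2$. Markov's inequality gives the Frobenius bound. ∎

We turn to problem (8). Let $N=O^*(r)$ bound both dimensions of $T$. The error $E$ must remain small even if some weights collapse.

**Lemma 5:** For $0<\delta<1$ there is an integer $k=(N/\delta)^{O(1)}$ with the following property. Given $W^0$, one can compute $A'W^0A+E$ such that, with probability $1-\delta$,

$$0\preceq E\preceq\xi\Big(I+\sum_{i\notin\mathcal B}W_i^0a_ia_i'\Big),\qquad\xi=\frac1{8(14k)^4},\tag{16}$$

simultaneously for all sets $\mathcal B$ of at most $n/k$ points. The cost is $O^*(1)$ products with $A$ and $O^*(n)+(N/\delta)^{O(1)}$ other operations.

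*Proof:* Put $z_i=\sqrt{W_i^0}\,a_i$ and $M(\mathcal S)=I/n+\sum_{i\in\mathcal S}z_iz_i'$. Samples are uniform and drawn with replacement. If $|\mathcal S|=j$ and $i$ is one more draw, then

$$\Pr\big(z_i'M(\mathcal S)^{-1}z_i>1\big)\le2N/j.\tag{17}$$

Indeed, on this event the leverage of $i$ in the enlarged sample exceeds $1/2$. The $j+1$ leverages are exchangeable and sum to at most $N$.

Set $k_0=\lceil8N^3/\delta\rceil$, $k_1=\lceil32Nk_0/\delta\rceil$ and $k=4k_1$. Draw $\mathcal S_0$ of size $k_0$ and put $M=M(\mathcal S_0)$.

For the analysis only, draw $\mathcal S_1$ of size $k_1$. By (17), the inequality $M\preceq(k_0+1)M(\mathcal S_1)$ fails with probability at most $\delta/16$. So, except with probability $\delta/4$ over $\mathcal S_0$, it has conditional probability at least $3/4$.

Fix such an $\mathcal S_0$ and any $\mathcal B$. The sample $\mathcal S_1$ avoids $\mathcal B$ with probability at least $3/4$. Hence $M\preceq(k_0+1)M(\mathcal S_1\setminus\mathcal B)$ with probability at least $1/2$. Taking expectations gives

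$$nM\preceq4k_0k_1\Big(I+\sum_{i\notin\mathcal B}z_iz_i'\Big).\tag{18}$$

By (17) and Markov's inequality, at most $n/N^2$ points have $z_i'M^{-1}z_i>1$, except with probability $\delta/4$. Estimate these scores with $O(\log(n/\delta))$ Gaussian projections. Except with probability $\delta/4$, this identifies a subset of those points that contains every score above $2$. Sum $z_iz_i'$ exactly over this subset, at cost $O^*(n)$.

Put $\xi_0=\xi/(8k_0k_1)$, and estimate the remaining sum from $\lceil16/(\delta\xi_0^2)\rceil$ fresh draws. Each remaining term has $\|M^{-1/2}z_iz_i'M^{-1/2}\|_F\le2$. By Chebyshev's inequality, the error lies between $-\xi_0nM$ and $\xi_0nM$, except with probability $\delta/4$. Add $\xi_0nM$ to the estimate. Then $0\preceq E\preceq2\xi_0nM$, and (18) gives (16). ∎

**Lemma 6:** Suppose (16) holds in every phase. Then $|\rho_j|\le0.1$ thro, and every step satisfies

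$$\|c^0\|_{H^{-1}}\le L\theta\sqrt\mu,\qquad\|\Delta w\|_H\le2.5\,\theta\sqrt\mu,\qquad\|\Delta v/v\|,\ \|\Delta s/s\|\le3\theta.\tag{19}$$

For any $\zeta>0$, after $O^*(\sqrt n)$ steps $w$ solves (8) within additive error $\zeta$. Here $O^*$ also hides powers of $\log(2+\|A\|)$.

*Proof:* We use induction on the steps and also maintain $\Phi=\sum_j\cosh(\Lambda\rho_j)\le8n$. This bound holds initially and implies $|\rho_j|\le0.1$. Consequently, $v_js_j$ and $\bar v_j\bar s_j$ lie in $[0.9\mu,1.11\mu]$. Within a phase, $\mu$ changes by a factor of at most $e^{\theta/100}$.

*The defect.* Consider any time up to the present, and the start of its phase. Summing (10) and using (9) and (19) gives
$$(v-v^0)'(s-s^0)\ge-|(c^0)'(w-w^0)|\ge-2.5L^2\theta^2\mu^0\ge-n\mu^0.$$
Thus $(v^0)'s\le v's+(v^0)'s^0+n\mu^0$, and so $\sum_js_j/s_j^0\le7n$.

At any one time, therefore, at most $n/(2k)$ points have a slack that has grown by more than a factor $14k$ since the phase began. Across two consecutive phases, at most $n/k$ points have a slack that has grown by more than $(14k)^2$. Since $\bar s/\bar v=\bar s^2/(\bar v\bar s)$, every other weight $W_i$ has fallen by a factor of at most $2(14k)^4$.

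By (16), each matrix $E$ satisfies $E\preceq H/4$ throughout its own phase and the next, up to the present step. In the first phase $c^0=0$. In a later phase $c^0=E\sum_t\Delta w_t$, with $E$ and the sum taken from the preceding phase. Hence
$$\|c^0\|_{H^{-1}}\le\tfrac12\Big\|\sum_t\Delta w_t\Big\|_E\le\tfrac14\sum_t\|\Delta w_t\|_{H_t}\le L\theta\sqrt\mu.$$

*The step length.* Put
$$\chi^2=\sum_j\Big(\frac{\bar s_j}{\bar v_j}\Delta v_j^2+\frac{\bar v_j}{\bar s_j}\Delta s_j^2\Big)+\|\Delta w\|^2+\nu\|\Delta u\|^2.$$
Cauchy–Schwarz applied to $a_i'\Delta w=\Delta s_{i1}-\Delta s_{i2}-\nu\Delta u_i$ gives $\|\Delta w\|_H\le\chi$. By (9) and (10),
$$\Delta v'\Delta s=\|\Delta w\|_{I+E}^2+\nu\|\Delta u\|^2-(c^0)'\Delta w/L.$$
Square the first equation of (10), multiply by $\bar v_j\bar s_j$, and sum over $j$. This gives $\chi^2\le1.11\mu\theta^2+2\theta\sqrt\mu\,\chi$. Hence $\chi\le2.5\,\theta\sqrt\mu$, which proves (19) and preserves positivity.

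*Centrality.* The new $\rho$ equals $\rho+g+\epsilon$, where $\|\epsilon\|\le30\theta^2+0.015\theta\le\theta/20$. The term $30\theta^2$ covers the anchor errors and the expansion of the logarithms. The other term covers the change of $\mu$.

Put $z=\sinh(\Lambda\rho)$ and $\bar z=\sinh(\Lambda\bar\rho)$. Since $\Lambda|\rho_j-\bar\rho_j|\le0.003$,
$$\|z-\bar z\|\le0.004(\|z\|+\sqrt{2n}),\qquad z'g\le-\theta\|z\|+2\theta\|z-\bar z\|.$$
Taylor's formula now gives
$$\Delta\Phi\le\Lambda z'(g+\epsilon)+\Lambda^2\|g+\epsilon\|^2(1+\|z\|)\le\tfrac12\Lambda\theta(\sqrt{2n}-\|z\|).$$
If $\|z\|\ge\sqrt{2n}$, then $\Phi$ does not increase. Otherwise $\Phi\le2n+\sqrt{2n}\|z\|\le4n$, and the new value is below $8n$. The induction is complete.

*Termination.* By (9), the $i$th maximum in (8) is at most $\nu u_i^2/2+Bs_{i2}$. Summing shows that the objective exceeds the dual value $e'u-\frac\nu2\|u\|^2-\frac12\|A'u\|^2$ by at most $v's+\frac12\|c\|^2$.

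Since $W_i\le1/\nu$, the first bound in (19) shows that this gap is at most $n\mu(4+\|A\|^2/\nu)$ between phases. It falls below $\zeta$ after $O^*(\sqrt n)$ steps. ∎

**Lemma 7:** With probability $0.98$, (16) holds in every phase and the run of Lemma 6 takes $O^*(nr^{3/4+\eta}+r^{O_\eta(1)})$ operations.

*Proof:* There are $O^*(r^{1/4})$ phases. In Lemma 5, take $1/\delta$ to be $100$ times their number. Polynomial work in $r$ at every step is affordable, because $\sqrt n\,r^C\le n+r^{2C}$. We omit such work below.

*Number of resets.* Over an interval of length $t$, (19) shows that $\ln v$ and $\ln s$ move by at most $4\theta t$ in Euclidean norm. So a dyadic interval of length $t$ causes $O^*(t^2)$ resets. Summing over shorter lengths, there are also $O^*(t^2)$ resets strictly inside it.

*The linear system.* The vector $g$ is a scalar multiple of $\sinh(\Lambda\bar\rho)$, and within a phase the latter changes only at resets. At the start of a phase, compute $c^0$, $H+E$ and the unscaled vector $A'Wb$. This uses $O^*(1)$ products.

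A reset inside the phase changes that vector by a multiple of one row, and changes $H+E$ by one outer product. Sum each step's outer products in the coordinates of $Z$, and then apply $T$. By (F1), the cost is $O^*(r^{1+\eta})$ per reset.

*Values of individual points.* Record each point's values at the start of the phase and at each reset. Store the vectors $Tw$ and the running sums of the scalar in $g$. Between records, (10) and (11) have fixed coefficients for that point. Its values at any such time therefore cost $O^*(r)$ to recover.

At the end of a phase, one product recovers all points that were not reset, and the others are recovered individually. These stored values settle the tests for dyadic lengths $t\ge L$.

*Short intervals.* Consider a dyadic interval of length $t<L$. Call a point quiet if it was not reset strictly inside the interval. For quiet points, let $\hat g$ be the sum of $g$ over the interval, and put
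$$z_i=\sqrt{W_i/\mu^0}\;a_i'(w_{\rm end}-w_{\rm start}).$$
Set both to zero at the other points. Then $\|\hat g\|\le\theta t$ and $\|z\|\le2.5\,\theta t$.

Equations (10) and (11), with $W_i\le\bar v_{ij}/\bar s_{ij}$, bound the change of each variable, relative to its anchor, by $3(|\hat g_{i1}|+|\hat g_{i2}|+|z_i|)$. A point needing a reset must therefore have one of these three quantities of size $\Omega(\theta/G)$.

Large entries of $\hat g$ are listed from a search tree ordered by $|\bar\rho_j|$. For large entries of $z$, take a matrix $\Xi_t$ from (F4) with parameter $O(G^2t^2)$, and maintain $\Xi_tW^{1/2}\operatorname{diag}(y)Z$. Multiply it by $T(w_{\rm end}-w_{\rm start})/\sqrt{\mu^0}$, and subtract the contributions of the points that are not quiet. This yields $\Xi_tz$.

Test every listed point exactly. The interval costs $O^*(t^2r)$. The exact reset rule does not depend on the $\Xi_t$, so a union bound along the exact run shows that all lists are complete with probability $0.99$.

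*Maintaining the sketches.* A reset inside a phase costs $O^*(r)$. At the end of a phase, suppose the longest dyadic interval ending there has length $jL$. Put $b=\min(j^2,\lceil\sqrt r\rceil)$. Since $n\le4L^2\sqrt r$, there are $O^*(bL^2)$ resets.

Each $\Xi_t$ has $O^*(L^2)$ rows. Split the nonzeros in its affected columns, row by row, into $O^*(L^2)$ groups of size at most $b$. A weighted sum of $b$ rows of a block (6) is a matrix product with dimensions $hm,b,m$. Splitting it into square products gives cost
$$O(hm^2b^{0.373})=O^*(r\sqrt b).$$

The update thus costs $O^*(jL^2r)$, and it occurs at most once in $j$ phases. Summing over dyadic $j$ gives $O^*(L^2r)$ per phase on average. The same procedure initializes the sketches in $O^*(L^2r^{5/4})=O^*(nr^{3/4})$ operations.

*Total.* By (12), the average phase costs $O^*(nr^{1/2+\eta}+L^2r^{1+\eta})=O^*(nr^{1/2+\eta})$. Multiply by $O^*(r^{1/4})$. ∎

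**Theorem 1:** Under Assumption 1, let $\lambda>0$ and an integer $r$ with $\max(1,r(\lambda))\le r\le n$ be given. With probability $0.99$, a $\lambda$-surrogate $J$ with $O^*(r)$ landmarks can be constructed in $O^*(nr^{0.626}+r^{2.373})$ operations. It satisfies $\|(I-J)K^{1/2}\|_F^2=O(\lambda r)$. A product with $J$ or $J'$ costs $O^*(nr^{0.626}+r^2)$.

*Proof:* For product kernels, apply Lemmas 3 and 4 and (12).

For the Gaussian kernel, apply them to $\hat K$ from Lemma 1 with $\xi=\min(1,\lambda)/(6n^2)$. By Weyl's inequality, the effective dimension of $\hat K$ is at most $r+1$. Since $\|I-J\|^2\le6n$, replacing $\hat K$ by $K$ changes the norm and the trace of $(I-J)\hat K(I-J)'$ by at most $\lambda$. ∎

**Theorem 2:** Under Assumption 1, let $\beta>0$, $0<\varepsilon\le1$ and an integer $r$ with $\max(1,r(\varepsilon^2/\beta))\le r\le n$ be given. With probability $0.9$, one can find a kernel expansion $f$ on $O^*(r)$ training points with $F(f)\le(1+\varepsilon)\min F$ for problem (2), in
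$$O^*(nr^{0.626}+r^{2.373})$$
operations.

*Proof:* Use Theorem 1 with $\lambda=\varepsilon^2/(18\beta)$. This increases the effective dimension by at most a constant factor. By (3) and the triangle inequality, $\sqrt{2F(f)}$ and $\sqrt{2\tilde F(f)}$ differ by at most $\varepsilon\|f\|$. Hence $F$ and $\tilde F$ agree within a factor $(1+\varepsilon)^2$.

In the coordinates $w$, the Hessian of $\tilde F$ is $I+\beta T'Z'ZT$. Fact (F3) provides a factor-two preconditioner for it. Since $\min F\ge F(0)/(1+n\beta)$, a logarithmic number of iterations minimizes $\tilde F$ within a factor $1+\varepsilon$. Rescale $\varepsilon$ by a constant. ∎

**Theorem 3:** Under the hypotheses of Theorem 2, fix $\eta>0$. For either loss and either value of $\kappa$ in problem (1), with probability $0.9$ one can find an offset $\gamma$ and a kernel expansion $f$ on $O^*(r)$ training points with $F(f,\gamma)\le(1+\varepsilon)\min F$, in
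$$O^*\big(nr^{3/4+\eta}+r^{O_\eta(1)}\big)$$
operations.

*Proof:* If $\|f\|\le1/2$, some point has margin at most $1/2$. Hence $\min F\ge F_0:=\min(1,\beta)/8$.

Since $F(0,0)\le n\beta$, an optimal solution has $\|f\|\le\sqrt{2n\beta}$. Clipping the offset to $|\gamma|\le1+\|f\|$ increases no loss. So $\kappa=0$ may be replaced by $2\varepsilon F_0/(1+\sqrt{2n\beta})^2$, at the price of a factor $1+\varepsilon$. We may now treat $\sqrt\kappa\,\gamma$ as a coordinate of $w$.

Use Theorem 1 with $\lambda=\varepsilon^2/(18\beta)$. Then $\|A\|\le\sqrt n+3\sqrt\lambda+\sqrt{n/\kappa}$, and (4) gives $\min\tilde F\ge F_0/16$. Put $\zeta=\varepsilon F_0/32$.

- For the hinge loss, take $B=\beta$ and $\nu=2\zeta/(n\beta^2)$. The objective (8) lies between $\tilde F-\zeta$ and $\tilde F$.
- For the squared loss, take $\nu=1/\beta$ and $B=2\beta\sqrt n$. Each maximum in (8) is at most the corresponding loss, and equals it unless the maximum is at least $2n\beta$. That cannot happen at a $\zeta$-minimizer, whose objective is at most $n\beta/2+\zeta$.

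In both cases, Lemmas 6 and 7 minimize $\tilde F$ within a factor $1+\varepsilon$ at the stated cost. Multiply the solution by $1+\varepsilon$ and apply (4) in both directions. The total loss is a factor of at most $(1+\varepsilon)^{10}$. Rescale $\varepsilon$ by a constant. ∎

## IV. COMPARISON

The comparisons in this section are analytical. No experiments were run.

### A. Operation Counts

TABLE I. LEADING COST FOR $n$ MUCH LARGER THAN $r$

| Method | Ridge regression | SVM |
|---|---|---|
| Low-rank interior point method [9] | | about $nr^{1.69}$ |
| Any method that forms a dense $n\times r$ factor | at least $nr$ | at least $nr$ |
| This paper, under Assumption 1 | $nr^{0.626}$ | $nr^{3/4+\eta}$ |

The comparison is at equal $r$ in two settings. At fixed accuracy, $r(\varepsilon^2/\beta)\le r(1/\beta)/\varepsilon^2$ is of the order of the usual effective dimension. For a polynomial kernel, one may take $r=\operatorname{rank}K$, even when this is far below the number of monomials. The cost is then polylogarithmic in $\beta$ and $1/\varepsilon$. For a Gaussian kernel with very small $\varepsilon$, an explicit factor with fewer than $r(\varepsilon^2/\beta)$ columns may suffice, and the advantage depends on the spectrum.

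Theorem 2 is consistent with the query bound of [12], because our algorithm reads the coordinates of the points.

### B. Application to Noisy Regression

Let $y=f^*(X)+\text{noise}$, where the noise entries are independent and centered with variance at most $\sigma_0^2$. Take $J$ from Theorem 1, and put $\hat y=JKJ'(JKJ'+\lambda I)^{-1}y$. The iteration in Theorem 2, with $\beta=1/\lambda$, computes these fitted values to any inverse polynomial relative accuracy in $O^*(nr^{0.626}+r^{2.373})$ operations. On the success event of Theorem 1,

$$\frac1n\,\mathbb E\|\hat y-f^*(X)\|^2=O\Big(\frac{\lambda\|f^*\|^2+\sigma_0^2r}{n}\Big).\tag{20}$$

This is the standard risk bound for exact kernel ridge regression, up to a constant.

To prove (20), split $f^*(X)$ into $Jf^*(X)$ and $(I-J)f^*(X)$. The bias then has norm at most $(\frac12+3)\sqrt\lambda\|f^*\|$.

The variance is at most $\sigma_0^2\sum_j\min(1,\tau_j^2/\lambda)$, where $\tau_j$ are the singular values of $JK^{1/2}$. The matrix $K^{1/2}$ is within Frobenius distance $\sqrt{2\lambda r}$ of a matrix of rank at most $2r$. By Theorem 1, $JK^{1/2}$ is within $O(\sqrt{\lambda r})$ of the same matrix. The sum is therefore $O(r)$.

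## V. CONCLUSION

For Gaussian and product kernels, $O^*(r)$ random features that are stored as $O^*(\sqrt r)$ numbers per point approximate every function in the kernel space at the level set by the effective dimension. With fast matrix multiplication and exact arithmetic, they give ridge regression and SVM training whose leading cost is below the size of a low-rank factor. We do not know whether the exponent $3/4$ is optimal, or whether the additive term for the SVM can be reduced to the cost of one $r\times r$ matrix product.

## ACKNOWLEDGEMENTS

Several ingredients come from earlier work. Each chain in (5) is a recursive, or tensor-train, sketch [5, 22]. The pattern of signs in (13) is that of the tensor-train tangent projector [23]. Evaluating a product basis by matrix multiplication is the baby-step giant-step idea, as used in [24]. The leave-one-out bound (17) follows [20]. The hyperbolic cosine potential and lazy resets come from [25], and the use of heavy hitters along a central path comes from [10]. The contributions here are the approximation result of Lemmas 2–4 and the combination of a robust Hessian majorant with batched resets in Lemmas 5–7.
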